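\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\DeclareMathOperator{\Rank}{Rank}

\title{A short proof of the stabilization theorems for linear periodic impulse control systems in finite dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Qin, Wang and Yu proved three theorems on finite-dimensional linear systems with periodic impulse controls. The first characterizes stabilizability by a Riccati equation with positive definite weights. The second characterizes it by a rank condition when the impulse instants may be chosen, and the third describes suitable instants. We give a short, self-contained proof of all three, based on one closed set of matrices. If this set is bounded, an element of largest trace solves the Riccati equation. If it is unbounded, a limiting direction yields a non-decaying mode that no control can affect. The proof uses no Kalman decomposition, controllability theorem or infinite-horizon value function. It also shows that the density assumption of the third theorem can be weakened to a non-resonance condition on the period alone.
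\end{abstract}

\section{Introduction}

\subsection{Control system and strategy}

Let $\hbar\in\mathbb{N}^+:=\{1,2,\ldots\}$, $A\in\mathbb{R}^{n\times n}$ and $B_1,\ldots,B_\hbar\in\mathbb{R}^{n\times m}$. Write $\mathfrak{I}_\hbar$ for the set of sequences $\Lambda_\hbar=\{t_j\}_{j\ge0}$ such that
\[
0=t_0<t_1<t_2<\cdots\quad\text{and}\quad t_{j+\hbar}=t_j+t_\hbar\ \text{ for all }j.
\]
Each $\Lambda_\hbar\in\mathfrak{I}_\hbar$ determines the system $(A,\{B_k\}_{k=1}^\hbar,\Lambda_\hbar)$:
\begin{equation}\label{sys}
\begin{cases}
x'(t)=Ax(t),& t\in[0,\infty)\setminus\Lambda_\hbar,\\
x(t_j^+)=x(t_j)+B_{\vartheta(j)}u_j,& j\in\mathbb{N}^+,
\end{cases}
\end{equation}
where $\vartheta(j)\in\{1,\ldots,\hbar\}$ is congruent to $j$ modulo $\hbar$. We use the following conventions.
\begin{itemize}
\item Solutions are left continuous, and $x(t_0^+)=x(0)$. The solution with control $u=(u_j)_{j\in\mathbb{N}^+}$ and initial state $x_0$ is denoted by $x(\cdot;u,x_0)$.
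\item Norms are Euclidean. For a real symmetric matrix $P$ we put $P[z]:=z^\top Pz$. Inequalities between such matrices are inequalities between their quadratic forms.
\item The spectrum of $A$ is $\sigma(A)$, and $\mathbb{C}^+:=\{\lambda\in\mathbb{C}:\operatorname{Re}\lambda\ge0\}$.
\item Once $\Lambda_\hbar$ is given, we set $E_k:=e^{A(t_k-t_{k-1})}$ and
\[
T:=t_\hbar,\qquad M:=e^{AT},\qquad H:=(e^{-At_1}B_1,\ldots,e^{-At_\hbar}B_\hbar).
\]
\end{itemize}

\subsection{Main problems}

The two notions below are those of \cite{QWY}.
\begin{itemize}
\item The \emph{system} $(A,\{B_k\}_{k=1}^\hbar,\Lambda_\hbar)$ is \emph{$\hbar$-stabilizable} if there are $F_1,\ldots,F_\hbar\in\mathbb{R}^{m\times n}$ and $C,\alpha>0$ such that every solution of \eqref{sys} under the feedback $u_j=F_{\vartheta(j)}x(t_j)$ satisfies
\begin{equation}\label{decay}
\|x(t)\|\le Ce^{-\alpha t}\|x(0)\|\quad\text{for all }t\ge0.
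\end{equation}
\item The \emph{pair} $(A,\{B_k\}_{k=1}^\hbar)$ is \emph{$\hbar$-stabilizable} if the system is $\hbar$-stabilizable for some $\Lambda_\hbar\in\mathfrak{I}_\hbar$.
\end{itemize}
Qin, Wang and Yu \cite{QWY} characterized both notions, constructed a feedback law, and showed where the instants can be placed. Our problem is to obtain all of these results from a single elementary argument.

\subsection{Main results}

For $x_0\in\mathbb{R}^n$, the admissible set is
\[
\mathcal{U}_{ad}(x_0):=\{u\in l^2(\mathbb{N}^+;\mathbb{R}^m):(x(t_j;u,x_0))_{j\in\mathbb{N}^+}\in l^2(\mathbb{N}^+;\mathbb{R}^n)\}.
\]
By \emph{weights} we mean symmetric positive definite matrices $Q_1,\ldots,Q_\hbar\in\mathbb{R}^{n\times n}$ and $R_1,\ldots,R_\hbar\in\mathbb{R}^{m\times m}$. (In \cite{QWY} they are extended to $\hbar$-periodic sequences.) The associated Riccati equation is
\begin{equation}\label{ric}
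\begin{cases}
(E_k^{-1})^\top P_{k-1}E_k^{-1}-P_k=Q_k-P_kB_k(R_k+B_k^\top P_kB_k)^{-1}B_k^\top P_k,& 1\le k\le\hbar,\\
P_0=P_\hbar.
\end{cases}
\end{equation}
A \emph{solution} of \eqref{ric} is a family $\{P_k\}_{k=0}^\hbar$ of real symmetric positive definite matrices that satisfies it.

\begin{theorem}\label{thm1}
For every system $(A,\{B_k\}_{k=1}^\hbar,\Lambda_\hbar)$, these five conditions are equivalent:
\begin{enumerate}
\item[(i)] The system is $\hbar$-stabilizable.
\item[(ii)] $\mathcal{U}_{ad}(x_0)\ne\emptyset$ for all $x_0\in\mathbb{R}^n$.
\item[(iii)] Equation \eqref{ric} has exactly one solution for every choice of weights.
\item[(iv)] Equation \eqref{ric} has exactly one solution for some choice of weights.
\item[(v)] $\Rank(\mu\mathbb{I}_n-M,H)=n$ for all $\mu\in\mathbb{C}$ with $|\mu|\ge1$.
\end{enumerate}
When they hold, for any weights the solution of \eqref{ric} gives the stabilizing feedback law
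\begin{equation}\label{fb}
F_k:=-(R_k+B_k^\top P_kB_k)^{-1}B_k^\top P_k,\qquad 1\le k\le\hbar.
\end{equation}
\end{theorem}

Without (v), this is \cite[Theorem 1.1]{QWY}. Condition (v) is the classical Hautus test, applied over one period. It leads to the other two theorems, the first of which is \cite[Theorem 1.2]{QWY}.

\begin{theorem}\label{thm2}
For every pair $(A,\{B_k\}_{k=1}^\hbar)$, these three conditions are equivalent:
\begin{enumerate}
\item[(i)] The pair is $\hbar$-stabilizable.
\item[(ii)] $\Rank(\lambda\mathbb{I}_n-A,B_1,\ldots,B_\hbar)=n$ for all $\lambda\in\mathbb{C}^+$.
\item[(iii)] $\Rank(\lambda\mathbb{I}_n-A,B_1,\ldots,B_\hbar)=n$ for all $\lambda\in\sigma(A)\cap\mathbb{C}^+$.
\end{enumerate}
\end{theorem}

For the last theorem, put $d_A:=\min\{\pi/|\operatorname{Im}\lambda|:\lambda\in\sigma(A)\}$, with $\pi/0=+\infty$. Let $q$ be the largest dimension of $\operatorname{span}\{b,Ab,\ldots,A^{n-1}b\}$ as $b$ runs over the columns of $B_1,\ldots,B_\hbar$.

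\begin{theorem}\label{thm3}
Let the pair $(A,\{B_k\}_{k=1}^\hbar)$ be $\hbar$-stabilizable, and let $\Lambda_\hbar\in\mathfrak{I}_\hbar$. The system $(A,\{B_k\}_{k=1}^\hbar,\Lambda_\hbar)$ is $\hbar$-stabilizable under each of the following conditions:
\begin{enumerate}
\item[(a)] For every $s\ge0$, the interval $(s,s+d_A)$ contains at least $\hbar(q+2)$ points of $\Lambda_\hbar$.
\item[(b)] $t_\hbar<d_A$.
\item[(c)] The map $\lambda\mapsto e^{\lambda t_\hbar}$ is injective on $\sigma(A)\cap\mathbb{C}^+$.
\end{enumerate}
\end{theorem}

We add two comments.
\begin{itemize}
\item Case (a) is \cite[Theorem 1.3]{QWY}, and we shall see that (a)$\Rightarrow$(b)$\Rightarrow$(c). The non-resonance condition (c) excludes only a discrete set of periods. It does not involve $t_1,\ldots,t_{\hbar-1}$.
\item The inequality in (b) must be strict, for every $\hbar$. Take $A=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$, $B_1=(1,0)^\top$ and $B_k=0$ for $k\ge2$. This pair is $\hbar$-stabilizable by Theorem \ref{thm2}. If $t_\hbar=d_A=\pi$, then $M=-\mathbb{I}_2$ and $\Rank H=1$, so (v) of Theorem \ref{thm1} fails at $\mu=-1$.
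\end{itemize}

\subsection{Novelties of this paper}

The contribution is the proof.
\begin{itemize}
\item The argument in \cite{QWY} has two separate parts. One develops an infinite-horizon LQ problem and its dynamic programming principle. The other applies up to $\hbar$ successive Kalman decompositions, together with a controllability theorem from \cite{QW}. We use none of these tools.

\item The shortest alternative we know is assembled from textbook results. One passes to the system over one period and solves the Riccati equation by value iteration, bounding the iterates by infinite-horizon costs. One then invokes Hautus' stabilizability theorem and a sampling lemma. Hautus' theorem carries the main difficulty of Theorems \ref{thm2} and \ref{thm3}: its usual proof decomposes the state space and then stabilizes the controllable part.

\item Here one compactness argument, Lemma \ref{alt}, replaces both the value iteration and Hautus' theorem. It goes directly from the rank condition to the Riccati equation, with no stabilizing control known beforehand. For the equivalence of (i)--(iv) alone, the saving over value iteration is modest. The larger saving is that the same lemma gives (v), after which Theorems \ref{thm2} and \ref{thm3} take a few lines.
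\end{itemize}

\subsection{Related works}

\begin{itemize}
\item \emph{Riccati equations.} Completing the square, and using the Riccati solution as a Lyapunov function, are classical; see \cite{Ku} for discrete time and \cite{BC} for periodic systems and their reduction to one period. Yan and Yu \cite{YY} extended \cite[Theorem 1.1]{QWY} to Hilbert spaces by LQ methods. Recent uses of monotone iteration include \cite{Br}, for periodic impulses, and \cite[Lemma 2.11]{Zuo}, for time-invariant stochastic systems.

\item \emph{Matrix inequalities.} The ideas closest to Lemma \ref{alt} come from this area. The dissipation inequality and its maximal solution are due to Willems \cite{Wi}, and trace maximization is used to solve Riccati equations in \cite{AZ}. For continuous-time systems, boundedness of the solution set is related to uncontrollable modes in \cite{Sch,DP}. Balakrishnan and Vandenberghe \cite{BV} derive criteria of Hautus type from semidefinite duality. Lemma \ref{alt} is an alternative in this spirit, proved without a separation theorem. It uses the finite-dimensional form of Douglas' factorization \cite{Do}. Our uniqueness proof is Krasnosel'skii's comparison argument for concave maps \cite{Kr}.

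\item \emph{Rank tests and sampling.} The rank test for stabilizability is due to Hautus \cite{Ha}; see \cite{BC} for periodic versions. Condition (c) is the sampling condition of Kalman, Ho and Narendra \cite{KHN}, restricted to $\mathbb{C}^+$. The factorization in Proposition \ref{key} is a standard device of sampled-data theory; see \cite[Chapter 3]{CF}.
\end{itemize}
These references are given for credit only. The proofs below rely on nothing beyond linear algebra and compactness in finite dimensions.

\subsection{Plan of this paper}

Theorem \ref{thm1} is proved in Section 2, and Theorems \ref{thm2} and \ref{thm3} in Section 3. Section 4 contains closing remarks.

\section{Proof of main results (Part I)}

Fix a system $(A,\{B_k\}_{k=1}^\hbar,\Lambda_\hbar)$. Solving \eqref{sys} over one period gives
\begin{equation}\label{lift}
x(t_{(N+1)\hbar}^+)=M\big(x(t_{N\hbar}^+)+Hw_N\big),\qquad N\ge0,
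\end{equation}
where $w_N\in\mathbb{R}^{m\hbar}$ is the column formed by $u_{N\hbar+1},\ldots,u_{N\hbar+\hbar}$. Condition (v) of Theorem \ref{thm1} fails precisely when there are $\mu\in\mathbb{C}$ and $\phi\in\mathbb{C}^n$ with
\begin{equation}\label{mode}
\phi\ne0,\qquad |\mu|\ge1,\qquad M^\top\phi=\mu\phi,\qquad H^\top\phi=0.
\end{equation}

\subsection{On the Riccati map}

Fix weights, and let $\mathbb{S}$ be the cone of real symmetric positive semidefinite $n\times n$ matrices. For $P\in\mathbb{S}$, put $P_\hbar:=P$ and solve the first line of \eqref{ric} backwards:
\[
P_{k-1}:=E_k^\top(Q_k+P_k-P_kB_kD_k^{-1}B_k^\top P_k)E_k,\qquad D_k:=R_k+B_k^\top P_kB_k.
\]
Set $\Phi(P):=P_0$, and define $F_k$ by \eqref{fb}. For the solution $x$ with $x(0)=z$ and first controls $w=(u_1,\ldots,u_\hbar)$, the cost of one period is
\begin{equation}\label{cost}
c(z,w):=\sum_{k=1}^\hbar\big(Q_k[x(t_k)]+R_k[u_k]\big)\ \ge\ Q_1[E_1z].
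\end{equation}
In particular, $c(z,w)>0$ when $z\ne0$.

\begin{lemma}\label{square}
For each $P\in\mathbb{S}$, the matrices $P_0,\ldots,P_{\hbar-1}$ are well defined and positive definite, and
\begin{equation}\label{bell}
\Phi(P)[z]=\min_{w\in\mathbb{R}^{m\hbar}}\big\{c(z,w)+P[M(z+Hw)]\big\}\quad\text{for all }z\in\mathbb{R}^n.
\end{equation}
The minimum is attained by the feedback $u_k=F_kx(t_k)$.
\end{lemma}

\begin{proof}
If $P_k\in\mathbb{S}$, then $D_k$ is positive definite. Completing the square in $v$ gives
\[
Q_k[E_k\xi]+R_k[v]+P_k[E_k\xi+B_kv]=P_{k-1}[\xi]+D_k[v-F_kE_k\xi]
\]
for all $\xi\in\mathbb{R}^n$ and $v\in\mathbb{R}^m$. The choice $v=F_kE_k\xi$ shows that $P_{k-1}\ge E_k^\top Q_kE_k$. The first claim follows by backward induction. Now take $\xi=x(t_{k-1}^+)$ and $v=u_k$, and sum over $k$. By \eqref{lift},
\[
c(z,w)+P[M(z+Hw)]=\Phi(P)[z]+\sum_{k=1}^\hbar D_k[u_k-F_kx(t_k)],
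\]
which proves the remaining claims.
\end{proof}

Thus the solutions of \eqref{ric} correspond one-to-one, through $P=P_\hbar$, to the fixed points of $\Phi$ in $\mathbb{S}$. The next lemma is the heart of the paper.

\begin{lemma}\label{alt}
Either $\Phi$ has a fixed point in $\mathbb{S}$, or \eqref{mode} has a solution.
\end{lemma}

\begin{proof}
Let $\mathcal{K}:=\{P\in\mathbb{S}:P\le\Phi(P)\}$. By \eqref{bell}, a matrix $P\in\mathbb{S}$ lies in $\mathcal{K}$ if and only if
\begin{equation}\label{diss}
P[z]\le c(z,w)+P[M(z+Hw)]\quad\text{for all }z,w.
\end{equation}
Hence $\mathcal{K}$ is closed and contains $0$. Also by \eqref{bell}, $\Phi$ preserves order, so $\Phi(\mathcal{K})\subset\mathcal{K}$.

\smallskip
\noindent\emph{Case 1. The set $\mathcal{K}$ is bounded.} Choose $P\in\mathcal{K}$ of largest trace. Since $\Phi(P)\in\mathcal{K}$, the positive semidefinite matrix $\Phi(P)-P$ has trace at most $0$. Therefore $\Phi(P)=P$.

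\smallskip
\noindent\emph{Case 2. The set $\mathcal{K}$ is unbounded.} Choose $P^{(i)}\in\mathcal{K}$ such that $\|P^{(i)}\|\to\infty$ and $P^{(i)}/\|P^{(i)}\|$ converges. The limit is a nonzero element of $\mathbb{S}$, so it equals $L^\top L$ for some $L\in\mathbb{R}^{r\times n}$ of rank $r\ge1$. For fixed $z$ and $w$, divide \eqref{diss} by $\|P^{(i)}\|$ and let $i\to\infty$. The cost disappears, leaving
\[
\|Lz\|\le\|LM(z+Hw)\|\quad\text{for all }z,w.
\]
Taking $z=-Hw$ gives $LH=0$. Taking $w=0$ and $z=M^{-1}y$ gives $\|LM^{-1}y\|\le\|Ly\|$ for all $y$. So $Ly\mapsto LM^{-1}y$ is a well-defined linear map $K$ on $\mathbb{R}^r$, with
\[
KL=LM^{-1}\quad\text{and}\quad\|K\|\le1.
\]
Let $\psi\in\mathbb{C}^r$ be an eigenvector of $K^\top$ with eigenvalue $\nu$. Then $|\nu|\le1$. The vector $\phi:=L^\top\psi$ is nonzero because $L$ has rank $r$, and
\[
H^\top\phi=0,\qquad (M^{-1})^\top\phi=L^\top K^\top\psi=\nu\phi.
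\]
Thus $\nu\ne0$, and \eqref{mode} holds with $\mu=1/\nu$.
\end{proof}

\subsection{Proof of Theorem \ref{thm1}}

We follow the cycle (i)$\Rightarrow$(ii)$\Rightarrow$(v)$\Rightarrow$(iii)$\Rightarrow$(iv)$\Rightarrow$(i). The implication (iii)$\Rightarrow$(iv) is immediate.

\medskip
\noindent\emph{Step 1. (i) implies (ii).}

Let $x$ be the solution from $x_0$ under a stabilizing feedback. By \eqref{decay} and $t_j\ge(j/\hbar-1)T$, the states $x(t_j)$ decay geometrically. So do the controls $u_j=F_{\vartheta(j)}x(t_j)$. Hence $u\in\mathcal{U}_{ad}(x_0)$.

\medskip
\noindent\emph{Step 2. (ii) implies (v).}

Suppose that \eqref{mode} holds, and pick $x_0\in\mathbb{R}^n$ with $\phi^\top x_0\ne0$. For every control, \eqref{lift} gives $\phi^\top x(t_{N\hbar}^+)=\mu^N\phi^\top x_0$, which does not tend to $0$. But an admissible control would make $x(t_j^+)=x(t_j)+B_{\vartheta(j)}u_j$ tend to $0$. So $\mathcal{U}_{ad}(x_0)$ is empty.

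\medskip
\noindent\emph{Step 3. (v) implies (iii).}

Take any weights. By Lemma \ref{alt}, $\Phi$ has a fixed point $P\in\mathbb{S}$. Let $\widehat P\in\mathbb{S}$ be any fixed point. Both are positive definite by Lemma \ref{square}, so the ratio $P[z]/\widehat P[z]$ attains its maximum $\gamma$ at some $z\ne0$. Let $w$ be a minimizer in \eqref{bell} for $\widehat P$ and this $z$, and put $y:=M(z+Hw)$. Then
\[
\gamma\,c(z,w)+\gamma\widehat P[y]=\gamma\widehat P[z]=P[z]\le c(z,w)+P[y]\le c(z,w)+\gamma\widehat P[y].
\]
Since $c(z,w)>0$, we get $\gamma\le1$, that is, $P\le\widehat P$. By symmetry, $P=\widehat P$.

\medskip
\noindent\emph{Step 4. For any weights and any solution of \eqref{ric}, the law \eqref{fb} is stabilizing.}

This gives both (iv)$\Rightarrow$(i) and the last assertion of the theorem. Put $P:=P_\hbar=\Phi(P)$, and choose $\rho\in(0,1)$ with $E_1^\top Q_1E_1\ge(1-\rho^2)P$. Lemma \ref{square} and \eqref{cost} show that every closed-loop solution satisfies
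\[
P[x(T^+)]\le P[x(0)]-Q_1[E_1x(0)]\le\rho^2P[x(0)].
\]
The closed-loop system is $T$-periodic and $P$ is positive definite, so $\|x(t_{N\hbar}^+)\|\le C_1\rho^N\|x(0)\|$ for all $N\ge0$. Its transition matrix is bounded over one period, say by $C_2$. Hence, for $NT<t\le(N+1)T$,
\[
\|x(t)\|\le C_2\|x(t_{N\hbar}^+)\|\le C_1C_2\,\rho^{\,t/T-1}\|x(0)\|.
\]
This yields \eqref{decay} with $\alpha=-T^{-1}\ln\rho$. \qed

\section{Proof of main results (Part II)}

The rank condition of Theorem \ref{thm2} fails at $\lambda$ precisely when some $\phi\in\mathbb{C}^n$ satisfies
\begin{equation}\label{cmode}
\phi\ne0,\qquad A^\top\phi=\lambda\phi,\qquad B_1^\top\phi=\cdots=B_\hbar^\top\phi=0.
\end{equation}
It remains to compare \eqref{cmode} with \eqref{mode}.

\subsection{Key proposition}

\begin{proposition}\label{key}
Let $\Lambda_\hbar\in\mathfrak{I}_\hbar$. If \eqref{cmode} has a solution with $\lambda\in\mathbb{C}^+$, then \eqref{mode} has a solution. The converse holds under condition (c) of Theorem \ref{thm3}.
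\end{proposition}

\begin{proof}
If $A^\top\phi=\lambda\phi$, then $M^\top\phi=e^{\lambda T}\phi$, and the $k$-th block of $H^\top\phi$ is $e^{-\lambda t_k}B_k^\top\phi$. This proves the first assertion. It also reduces the converse to showing that $\phi$ in \eqref{mode} satisfies $A^\top\phi=\lambda\phi$ for some $\lambda\in\mathbb{C}^+$.

Since $\mu$ is an eigenvalue of $e^{AT}$ and $|\mu|\ge1$, we have $\mu=e^{\lambda T}$ with $\lambda\in\sigma(A)\cap\mathbb{C}^+$. Write
\[
e^{\zeta T}-e^{\lambda T}=g(\zeta)(\zeta-\lambda),
\]
where $g$ is entire. The zeros of $g$ are the points $\lambda+2\pi il/T$ with $l\in\mathbb{Z}\setminus\{0\}$. They lie in $\mathbb{C}^+$, so by (c) none of them is an eigenvalue of $A$. Hence $g(A^\top)$ is invertible, and
\[
0=(M^\top-\mu\mathbb{I}_n)\phi=g(A^\top)(A^\top-\lambda\mathbb{I}_n)\phi
\]
gives $A^\top\phi=\lambda\phi$.
\end{proof}

\subsection{Proofs of Theorems \ref{thm2} and \ref{thm3}}

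We first check that (a)$\Rightarrow$(b)$\Rightarrow$(c) in Theorem \ref{thm3}. Under (a) with $s=0$, the interval $(0,d_A)$ contains at least $\hbar$ instants, so $t_\hbar<d_A$. Under (b), the set $t_\hbar\,\sigma(A)$ lies in the strip $|\operatorname{Im}\zeta|<\pi$, where the exponential is injective.

\begin{proof}[Proof of Theorem \ref{thm2}]
Conditions (ii) and (iii) are equivalent because $\lambda\mathbb{I}_n-A$ is invertible for $\lambda\notin\sigma(A)$. If (ii) fails, then Proposition \ref{key} gives a solution of \eqref{mode} for every $\Lambda_\hbar$. So (i) fails by Theorem \ref{thm1}.

If (ii) holds, then Proposition \ref{key} shows that \eqref{mode} has no solution whenever $\Lambda_\hbar$ satisfies (c). By Theorem \ref{thm1}, the system is $\hbar$-stabilizable for every such $\Lambda_\hbar$. One example is $t_j=j\tau$ with $0<\hbar\tau<d_A$, and this gives (i).
\end{proof}

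\begin{proof}[Proof of Theorem \ref{thm3}]
The pair satisfies (ii) of Theorem \ref{thm2}, and $\Lambda_\hbar$ satisfies (c) in all three cases. The conclusion is therefore contained in the last paragraph of the preceding proof.
\end{proof}

\section{Conclusions and perspectives}

The three theorems of \cite{QWY} follow from asking whether the positive semidefinite solutions of \eqref{diss} form a bounded set. A bounded set yields the Riccati solution and the feedback law, while an unbounded one yields an obstruction to stabilization. For a stabilizable pair, a choice of instants can fail only if its period is resonant, and in that case condition (v) of Theorem \ref{thm1} decides the matter.

Two limits of the method deserve mention.
\begin{itemize}
\item Lemma \ref{alt} uses compactness of bounded closed sets and the existence of eigenvectors. It does not recover the Hilbert space results of \cite{YY}.
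\item Periodicity enters through \eqref{lift}. Non-periodic impulse instants would need a further idea.
\end{itemize}

\end{document}
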